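# The Price of Learning in Opportunistic Scheduling with Flow-Level Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study workload-based scheduling with learning under uniform tie-breaking (WSLU), in which each flow estimates its best channel rate from the last $D$ time slots. We assume short-lived flows only, bounded file sizes, bounded i.i.d. arrivals, and finitely many classes of i.i.d. channels with finitely many positive rates. For every $D\le\infty$ we find the exact stability threshold, and an explicit index $\beta$ that governs the system near it. If $\beta>0$, the scaled stationary backlog has a Gamma heavy-traffic limit with shape $\beta$. Consequently, near capacity and with the best $D$, learning multiplies the mean workload by an explicit factor that can be arbitrarily large. If $\beta<-1$, which can occur for finite $D$, the mean delay stays bounded as the load rises to the threshold and is finite at the threshold, although the system is transient beyond it.

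## I. Introduction

An opportunistic scheduler gains throughput by serving users when their channels are good. For a fixed set of users, MaxWeight does this without losing any of the capacity region [1]. Van de Ven, Borst and Shneer [2] showed that the guarantee fails when users arrive with finite files and then leave. Liu, Ying and Srikant [3] gave a remedy that needs no channel statistics. Their algorithm WSLU serves a random flow among those that can finish or whose current rate is the best seen during a learning period $D$. They proved that each load below capacity is stabilized by all sufficiently large $D$, and they left the choice of $D$ open.

Sharper results are known for schedulers that do not have to learn. Ayesta, Erausquin, Jonckheere and Verloop [4] obtained exact stability conditions and fluid-optimal tie-breaking rules when the users' classes are known. Li, Kong and Wang [5] proved heavy-traffic optimality of the mean workload when all flows have the same best rate. Ranking a rate within a window of past rates goes back to Bonald [6]. To our knowledge, neither the stability threshold nor the heavy-traffic behavior of WSLU has been determined.

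In this paper we ask whether learning is free in heavy traffic. One might expect so, because in a crowded system almost every flow is old and has already seen its best rate. This is the idea behind the proof in [3]. However, with $N$ flows present, the few young flows receive a share of order $1/N$ of the slots, and in heavy traffic the spare capacity has the same order. For networks with short-lived flows only, our contributions are the following:

- We compute an effective load $\rho_D$ such that WSLU is stable if $\rho_D<1$ and transient if $\rho_D>1$.
- We compute an index $\beta$ for each system with $\rho_D=1$. If $\beta>0$, the heavy-traffic limit is a Gamma law with shape $\beta$. The period $D$ may be fixed, be infinite, or grow with the load at any rate that keeps $\rho_D<1$.
- We show that if an arriving flow can waste a slot by being served at a low rate, then no choice of $D$ with $\rho_D<1$ makes WSLU heavy-traffic optimal. The best choice loses exactly a factor $\beta>1$ in mean workload. In a two-rate example whose best rate has probability $0.2$, the factor is $31$.
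- We show that $\beta$ can be negative for finite $D$. The system is then stable at $\rho_D=1$, and the number of flows has finite moments of order below $-\beta$ and infinite moments of order above $-\beta$.

The role of a drift of order $1/N$ is classical for one-dimensional Markov chains [7], [8], and such drifts lead to Bessel limits in polling systems [9]. Our state-space collapse resembles that of discriminatory processor sharing [10], and our final step uses the drift and transform methods [11], [12]. The new step is to compute the $1/N$ term for a chain that carries the channel history of every flow, with errors uniform in $D$.

## II. Basic Model

**Network Model:** Time is slotted, and a base station serves one flow per slot.

**Channel Model:** Each flow belongs to one of finitely many classes. The rate $R_i(t)$ of a class-$k$ flow has mass function $p_k$ and distribution function $F_k$ on $\{1,\dots,R_k^{\max}\}$. Rates are independent across flows and slots, and independent of the arrivals. Fix $\theta\in(0,1)$ such that $p_k(R_k^{\max})\ge1-\theta$ for all $k$.

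**Traffic Model:** A class-$k$ flow with $q$ bits left, $1\le q\le q^{\max}$, has *type* $j=(k,q)$. Service at rate $r$ changes its type to $j-r=(k,q-r)$. If $r\ge q$ the flow leaves, and any quantity indexed by $j-r$ is read as zero.

The row vector $A(t)$ counts the arrivals of each type in slot $t$. These flows are present from slot $t+1$. The $A(t)$ are i.i.d. with mean $\lambda$, contain at most $A^{\max}$ flows, and satisfy $\Pr(A=0)>0$.

**Workload:** The row vector $x(t)$ counts the flows of each type, and $N(t)$ is their total number. Let $w$ be the column vector with $w_j=\lceil q/R_k^{\max}\rceil$. The workload is $W=xw$, and the load is $\rho=\lambda w$. No policy can support $\rho>1$.

The channel laws, $q^{\max}$ and $A^{\max}$ are fixed throughout. Unless stated otherwise, the constants $c,C>0$ and those in $O(\cdot)$ depend only on them.

## III. Scheduling with Learning

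**WSLU [3]:** Fix $D\in\{1,2,\dots,\infty\}$. Flow $i$ is *eligible* in slot $t$ if either

- $R_i(t)$ is at least its residual size, or
- $R_i(t)\ge R_i(s)$ for every slot $s\in[t-D,t]$ in which it was present.

An eligible flow is chosen uniformly and served. If there is none, any flow may be served. For definiteness we choose one uniformly. □

A *system* is a pair consisting of $D$ and an arrival law. Its state $X(t)$ is the multiset of the flows' types together with their last (at most) $D$ rates, or with their largest past rate if $D=\infty$. This is a Markov chain, each set $\{N\le n\}$ is finite, and every state leads to the empty state. Hence there is at most one stationary distribution. We call the system *stable* if there is one.

*Remark 1:* Our benchmark is the algorithm WS of [3], which knows the best rates. It replaces the second eligibility condition by $R_i(t)=R_k^{\max}$.

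## IV. The Stability Threshold

A type-$j$ flow with a full window of fresh rates has rate $r$ and is eligible with probability

$$b_j(r)=\begin{cases}p_k(r),& r\ge q,\\ p_k(r)F_k(r)^D,& r<q,\end{cases}$$

where $F^\infty=1_{\{F=1\}}$. Let $e_j=\sum_r b_j(r)\in[1-\theta,1]$ and $P_j(r)=b_j(r)/e_j$. Let $P$ be the nilpotent matrix with entries $P_{j,j-r}=P_j(r)$ for $r<q$. Define

$$g=(I-P)^{-1}\mathbf 1,\qquad \nu=\lambda(I-P)^{-1},\qquad \rho_D=\lambda g=\nu\mathbf 1 .$$

Thus $g_j$ is the mean number of services a flow needs when its service rates are drawn from the laws $P_j$. Except with probability $O(\theta^D)$, each draw is the best rate or finishes the flow. Therefore

$$w_j\le g_j\le w_j+C\theta^D. \tag{1}$$

**Theorem 1.** *If $\rho_D<1$, the system is stable. If $\rho_D>1$, then $N(t)\to\infty$ almost surely.*

*Proof:* We apply drift criteria to the expected value of $xg$ several slots ahead. See Appendix B. ∎

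## V. WSLU Near the Threshold

We first give the intuition and define $\beta$. Put $\delta=1-\rho_D$, $G=xg$ and $\xi_j(r)=1+g_{j-r}-g_j$. By the definition of $g$,

$$\sum_r b_j(r)\xi_j(r)=0. \tag{2}$$

Let $\xi(t)$ be the value of $\xi$ at the type and rate served in slot $t$. Whenever the system is nonempty,

$$G(t+1)=G(t)+A(t)g-1+\xi(t). \tag{3}$$

By (2), flows with typical windows contribute nothing to the mean of $\xi(t)$. A bias comes from flows that have just arrived or have just been served. To measure it, define

$$m_j(u,r)=\sum_{r'\ge q}p_k(r')\xi_j(r')+\sum_{r\le r'<q}p_k(r')F_k(r')^u\xi_j(r'),\qquad h_j(r)=\sum_{0\le u<D}m_j(u,r).$$

Here $m_j(u,r)$ is the mean of $\xi_j$ times the eligibility indicator, for a flow whose rate must be at least $r$ and at least $u$ fresh rates, unless it can finish. If a possible rate $r'$ is the best rate or finishes the flow, then $\xi_j(r')=O(\theta^D)$ by (1). Otherwise $F_k(r')\le\theta$. Hence

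$$|m_j(u,r)|\le C\theta^u\qquad(0\le u<D). \tag{4}$$

For a nonzero vector $x\ge0$ and a function $\varphi_j(r)$, write

$$\langle\varphi\rangle_x=\frac1{xe}\sum_{j,r}x_jb_j(r)\varphi_j(r),$$

and set

$$\gamma(x)=\sum_j\lambda_jh_j(0)+\big\langle h_{j-r}(r)-h_j(r)\big\rangle_x,$$

$$\kappa(x)=\gamma(x)\,\frac{xg}{xe},\qquad \sigma^2(x)=\operatorname{Var}(Ag)+\langle\xi^2\rangle_x .$$

Call a system *critical* if $\rho_D=1$. For a critical system, let

$$\mu=\sum_j\frac{\nu_jg_j}{e_j},\qquad v_j=\frac{\nu_j}{\mu e_j}.$$

Then $vg=1$ and $\langle\varphi\rangle_v=\sum_{j,r}\nu_jP_j(r)\varphi_j(r)$. Write $\gamma=\gamma(v)$, $\kappa=\kappa(v)=\mu\gamma$ and $\sigma^2=\sigma^2(v)$. We have $\sigma^2>0$ because $E[Ag]=1$ and $\Pr(A=0)>0$. The *index* of the critical system is

$$\boxed{\ \beta=1+\frac{2\mu\gamma}{\sigma^2}\ }$$

Heuristically, $x$ stays close to $Gv$, and $G$ moves with drift $-\delta+\kappa/G$ and variance $\sigma^2$. A diffusion with these coefficients has invariant density $y^{\beta-1}e^{-2\delta y/\sigma^2}$. The next two theorems confirm what this suggests.

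A *heavy-traffic sequence* is a sequence of systems with $\rho_D<1$ whose learning periods and arrival laws converge to those of a critical system $(D_*,A_*)$, where $D_*\le\infty$. Then $\delta\to0$. We suppress the sequence index, and $v,\gamma,\kappa,\sigma^2,\beta$ always refer to the limit.

**Theorem 2.** *Consider a critical system with $D<\infty$, and let $a\ge0$.*

*(i) If $a<-\beta$, the system is stable and $E[N^a]<\infty$ in steady state. Moreover, $\limsup E[N^a]<\infty$ along every heavy-traffic sequence converging to it.*

*(ii) If $a>-\beta$, it has no stationary distribution with $E[N^a]<\infty$. In particular, it is not stable if $\beta>0$.*

*Proof:* We correct powers of $G$ by a term that measures the distance from $x$ to the ray through $v$. See Appendix C. ∎

**Theorem 3.** *Along any heavy-traffic sequence with $\beta>0$, the stationary vectors $x$ satisfy*

$$\delta x\Rightarrow\Gamma v,\qquad \delta E[x]\to\frac{\beta\sigma^2}{2}\,v,$$

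*where $\Gamma$ has the Gamma distribution with shape $\beta$ and scale $\sigma^2/2$.*

*Proof:* We show that small states are negligible and that $x$ collapses onto $v$. We then identify the Laplace transform of the limit. See Appendix D. ∎

The constants simplify when $D=\infty$. Let $q^\circ=q-(w_j-1)R_k^{\max}$ be the size of the last piece of the file. Then $g=w$ and $\xi_j(r)=1_{\{r<q^\circ\}}$. If $P_j(r)>0$, then $r$ is the best rate or finishes the flow, so $h_j(r)=h_{j-r}(r)=0$. Hence $\sigma^2=\operatorname{Var}(Aw)$ and

$$\gamma=\sum_j\lambda_j\sum_{r<q^\circ}\frac{p_k(r)}{1-F_k(r)},\qquad
\mu=\sum_j\lambda_j\left[\frac{w_j(w_j+1)/2-1}{p_k(R_k^{\max})}+\frac1{1-F_k(q^\circ-1)}\right]. \tag{5}$$

In this case $\beta\ge1$, and $\beta>1$ exactly when an arriving flow can be served at a rate that does not reduce its workload.

**Corollary 4.** *Consider arrival laws with $\epsilon=1-\rho\downarrow0$ that converge to a law $A_*$ with $\Pr(A_*=0)>0$. Let $\gamma,\sigma^2,\beta$ be the constants of $(\infty,A_*)$, and suppose $\gamma>0$. Then, in steady state,*

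$$\epsilon E^{\rm WS}[W]\to\frac{\sigma^2}2,\qquad \epsilon\inf_{D:\,\rho_D<1}E^{\rm WSLU}[W]\to\beta\,\frac{\sigma^2}2 .$$

*The second limit is attained by any choice of $D$ with $\theta^D=o(\epsilon)$, including $D=\infty$.*

*Proof:* If $\theta^D=o(\epsilon)$, then $\delta/\epsilon\to1$ by (1). Since $vw=1$, Theorem 3 gives $\epsilon E[W]\to\beta\sigma^2/2$.

Now take any periods with $\rho_D<1$. Since $\gamma>0$, some type with a positive limiting arrival rate has $g_j>w_j$ for every finite $D$. Each finite value of $D$ can therefore occur only finitely often, so $D\to\infty$. Since $0<\delta\le\epsilon$, Theorem 3 gives $\liminf\epsilon E[W]\ge\beta\sigma^2/2$.

For WS we use the standard argument of [5], [11]. Write $W(t+1)=W(t)+A(t)w-1+\chi(t)$, where $\chi\in\{0,1\}$ and $\Pr(\chi=1\mid x)\le\theta^N$. The drift of $W^3$ gives stability and $E[W^2]<\infty$. Stationarity of $W$ and $W^2$ gives

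$$E[\chi]=\epsilon,\qquad 2\epsilon E[W]=E[(Aw-1+\chi)^2]+2E[W\chi].$$

For every $\ell$ we have $E[N\chi]\le\ell\epsilon+\sup_{n>\ell}n\theta^n$. Hence $E[W\chi]\to0$ and $2\epsilon E[W]\to\sigma^2$. ∎

## VI. Examples

Consider one class with rate $3$ with probability $p$ and rate $2$ otherwise. All files have $6$ bits, and arrivals are Bernoulli with rate $\lambda$. We index types by $q$. Put

$$\bar e=p+(1-p)^{D+1},\qquad \zeta=\frac{(1-p)^{D+1}}{\bar e},\qquad T=\sum_{0\le u<D}(1-p)^{u+1}.$$

Then $g_1=g_2=1$, $g_3=1+\zeta$, $g_4=2$ and $g_6=2+2\zeta-\zeta^2$. The threshold is $\lambda_c=1/g_6$.

The functions $\xi_q$ and $h_q$ vanish for $q=1,2,4$. For $q=3,6$ we have $h_q(0)=h_q(2)=h_q(3)+T\xi_q(2)$, with $\xi_3(2)=1-\zeta$ and $\xi_6(2)=(1-\zeta)^2$. At $\lambda=\lambda_c$ this gives

$$\begin{aligned}
\gamma&=\lambda_c(1-\zeta)T\,[\xi_6(2)-\zeta\xi_3(2)]=\lambda_cT(1-\zeta)^2(1-2\zeta),\\
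\mu&=\lambda_c\big[(3+4\zeta-2\zeta^2)/\bar e+2\zeta-\zeta^2\big],\\
\sigma^2&=g_6-1+\lambda_c\zeta(2-\zeta)(1-\zeta)^2 .
\end{aligned}$$

### Example I: The Price of Learning Is Unbounded

For $D=\infty$ we have $\zeta=0$ and

$$\beta=1+\frac{3(1-p)}{2p^2}.$$

By Corollary 4, optimally tuned WSLU has asymptotically $31$ times the mean workload of WS when $p=0.2$, and $14851$ times when $p=0.01$.

### Example II: Overload Without Diverging Delay

Take $p=0.01$ and $D=400$. Then $\zeta\approx0.640$, $\lambda_c\approx0.348$, $\gamma\approx-1.23$, $\mu\approx59.8$ and $\sigma^2\approx1.91$, so $\beta\approx-76$.

By Theorem 2 and Little's law, the mean delay stays bounded as $\lambda\uparrow\lambda_c$ and is finite at $\lambda_c$. By Theorem 1, $N(t)\to\infty$ for every $\lambda\in(\lambda_c,1)$.

The negative sign has a simple interpretation. A file takes two slots only if both services have rate $3$. In a less crowded system, the second service more often comes while the first is still in the window, which makes the flow ineligible at rate $2$. When $\zeta>1/2$, this gain outweighs the mistakes made on new flows.

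## VII. Conclusions and Discussions

For short-lived flows, we determined the stability threshold of WSLU and the index that governs its behavior there. A long learning period recovers the capacity, but uniform tie-breaking still leaves the factor $\beta$ in the mean workload. Two limitations remain.

### A. Long-lived flows

We have not treated the mixed model of [3]. There, the decision to serve a short-lived flow is correlated with recent arrivals, so the constants need not be the same.

### B. Borderline cases

Our theorems do not settle stability at the threshold or the heavy-traffic law when $\beta=0$. They also do not settle the moment of order exactly $-\beta$.

## Appendix A: Drift Estimates

We use two standard facts [13, Chs. 11 and 14] about a function $V\ge0$ of the state.

- **Foster's criterion:** If the one-step drift of $V$ is finite everywhere and at most $-c$ outside a finite set, the chain is stable.
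- **Comparison theorem:** If the drift is at most $-f+b$, with $f\ge0$ and $b$ constant, then $E[f]\le b$ in steady state.

Fix an integer $L\ge1$. For a function $f$ of the type vector, define

$$\hat f(X)=E_X[f(x(L))],\qquad \mathcal Df(X)=E_X[f(x(L+1))-f(x(L))].$$

By the Markov property, $\mathcal Df$ is the one-step drift of $\hat f$. If $f$ is integrable in steady state, then $E[\mathcal Df]=0$.

Below, $x$, $n$, $G$ and $Z=xe$ refer to the initial state $X$, where $n$ is its number of flows. Both $G$ and $Z$ are of order $n$. Put

$$\eta_s=\theta^s1_{\{s<D\}},\qquad \eta=\theta^L1_{\{L<2D\}},\qquad \omega=\frac{L^2}{\sqrt{n+1}}+n\eta .$$

Let $i_s,j_s,r_s$ be the flow, type and rate served in slot $s$. Let $Y_s(\varphi)$ be the conditional mean of $\varphi_{j_s}(r_s)$ given the past and all rates in slot $s$.

**Lemma 5.** *For every state with $n>2L$ and every $s\le L$,*

$$E|Y_s(\varphi)-\langle\varphi\rangle_x|\le C\|\varphi\|_\infty\big(L/\sqrt n+\eta_s\big), \tag{6}$$

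$$Z\,E[\xi(L)]=\gamma(x)+O(\omega). \tag{7}$$

*Proof:* The system is nonempty through slot $L$. Continue to draw rates for flows that have left. Let $\varphi_{i,s}[j]$ equal $\varphi_j(R_i(s))$ if flow $i$ would be eligible in slot $s$ were its type $j$, and zero otherwise. Define two sums of these terms:

- $S_s(\varphi)$ runs over the flows present in slot $s$, with their actual types.
- $S^0_s(\varphi)$ runs over the $n$ initial flows, with their initial types.

Put $J_s=S_s(1)$ and $J^0_s=S^0_s(1)$. Uniform tie-breaking gives $J_sY_s=S_s$, also when $J_s=0$.

**Step 1: Proof of (6).** Assume $\|\varphi\|_\infty\le1$. Only $O(L)$ flows arrive or are served before slot $s$, so $|S_s-S_s^0|\le CL$.

The summands of $S^0_s$ are independent. If $s\ge D$, a summand of type $j$ has mean $\sum_rb_j(r)\varphi_j(r)$. If $s<D$, the same holds with error $O(\theta^s)$. Indeed, best and finishing rates are always eligible, while for any other rate both $b_j(r)$ and the true probability lie in $[0,\theta^s]$. Thus

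$$E|S^0_s-Z\langle\varphi\rangle_x|\le C(\sqrt n+n\eta_s). \tag{8}$$

Apply these bounds to $\varphi$ and to $1$ in the identity

$$Z(Y_s-\langle\varphi\rangle_x)=(Z-J_s)Y_s+(S_s-Z\langle\varphi\rangle_x).$$

This proves (6).

**Step 2: Reduction of (7).** Take $\varphi=\xi$ and $s=L$, and drop the subscripts. Let $B=S-S^0$ and $Y^0=S^0/J^0$, with $Y^0=0$ if $J^0=0$. Then $J^0(Y-Y^0)=B+(J^0-J)Y$. It follows that $|Y-Y^0|\le CL/\max(J^0,1)$ and

$$ZY=B+ZY^0+(J^0-J)Y+(Z-J^0)(Y-Y^0). \tag{9}$$

We show that each of the last three terms has mean $O(\omega)$.

Let $J^0_{-i}$ be $J^0$ without the summand of flow $i$, and let $j(i)$ be the initial type of flow $i$. By independence,

$$E[Y^0]=\sum_iE\big[\xi_{i,L}[j(i)]\big]\;E\Big[\frac1{1+J^0_{-i}}\Big].$$

The first factor is $O(\eta)$ by (2) and Step 1. The second is at most $1/((1-\theta)n)$, because $J^0_{-i}$ dominates a binomial variable with parameters $n-1$ and $1-\theta$. So $ZE[Y^0]=O(n\eta)$.

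By (2) and (6), $E|(J^0-J)Y|\le CL(L/\sqrt n+\eta)$.

Finally, $\Pr(J^0<(1-\theta)n/2)\le e^{-cn}$ by the Chernoff bound. Together with (8), this bounds the mean absolute value of the last term of (9) by $CL(n^{-1/2}+\eta+ne^{-cn})$.

**Step 3: The mean of $B$.** Telescoping over the services of each flow gives the exact identity

$$B=\sum_{s=0}^{L-1}\Big(\sum_{i\text{ arriving in slot }s}\xi_{i,L}[\text{arrival type of }i]+\xi_{i_s,L}[j_s-r_s]-\xi_{i_s,L}[j_s]\Big).$$

Fix $s$, put $u=L-1-s$, and condition on everything through slot $s$.

If $u\ge D$, the window in slot $L$ is full and fresh. All terms then have mean zero by (2).

Let $u<D$. An arrival of type $j$ contributes $m_j(u,0)$. The flow $i_s$ was eligible in slot $s$, except on an event of probability at most $\theta^{n/2}$. If it was eligible, we claim that its two terms have mean

$$m_{j_s-r_s}(u,r_s)-m_{j_s}(u,r_s).$$

There are two cases.

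- If the flow did not finish, then $r_s$ was the maximum of its window in slot $s$. A non-finishing rate is therefore eligible in slot $L$ exactly when it is at least $r_s$ and at least the $u$ rates in between.
- If the flow finished, its first term is zero. Every non-finishing rate for type $j_s$ is below $r_s$, and is ineligible because slot $s$ lies in the window. This agrees with the formula for $m_{j_s}(u,r_s)$.

Using (4) and (6), we obtain

$$E[B]=\sum_{u<\min(D,L)}\Big[\sum_j\lambda_jm_j(u,0)+\langle m_{j-r}(u,r)-m_j(u,r)\rangle_x+O\big(\theta^u(L/\sqrt n+\eta_{L-1-u})\big)\Big]+O(L\theta^{n/2}).$$

If $L\ge2D$, every $\eta_{L-1-u}$ here is zero. Otherwise these terms add up to $O(L\theta^L)$. The terms with $L\le u<D$, which appear in $\gamma(x)$ but not above, add up to $O(\eta)$. Hence $E[B]=\gamma(x)+O(\omega)$, and (7) follows from (9). ∎

Choose $C_0>2$ so large that, when $n\ge C_0L$, both $N(s)$ and $G(s)$ stay within a factor $2$ of their initial values for $s\le L+1$.

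**Lemma 6.** *Let $a>-1$, and suppose $|\Phi^{(l)}(y)|\le C_\Phi y^{a+2-l}$ for $y>0$ and $l=1,2,3$. For $n\ge C_0L$,*

$$\mathcal D\Phi(G)=\Phi'(G)\Big(-\delta+\frac{\kappa(x)}G\Big)+\frac12\Phi''(G)\sigma^2(x)+O\big(n^a(\omega+L|\delta|)\big),$$

*where the constant may also depend on $a$ and $C_\Phi$.*

*Proof:* Let $\Delta=G(L+1)-G(L)$. Since $|G(L)-G|\le CL$, Taylor's theorem gives

$$\mathcal D\Phi(G)=E[\Phi'(G(L))\Delta]+\tfrac12\Phi''(G)E[\Delta^2]+O(Ln^{a-1}).$$

By (3), the first term equals $E[\Phi'(G(L))(Y_L(\xi)-\delta)]$. Replacing $G(L)$ by $G$ changes it by at most $CLn^a(E|Y_L(\xi)|+|\delta|)$. By (2) and (6), this is within the stated error. Now apply (7) and $\gamma(x)/Z=\kappa(x)/G$.

For the second term, (6) gives

$$E[\Delta^2]=\operatorname{Var}(Ag)+E[(\xi(L)-\delta)^2]=\sigma^2(x)+O(\omega+|\delta|).\qquad∎$$

From now on, fix a critical system, and mark its quantities by $*$ where needed. Constants may also depend on this system and on $a$. We consider either a heavy-traffic sequence converging to it or the critical system itself. The symbol $o(1)$ denotes a quantity that vanishes along the sequence, uniformly in the state and in $L$. For the critical system it is zero.

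Define $x^\perp=x-(xg_*)v$, which lies in $H=\{y:yg_*=0\}$.

**Lemma 7.** *There is a Euclidean norm on $H$ with the following property. Let $d=\|x^\perp\|/n$ and $U_a(x)=\|x^\perp\|^2(xg_*)^{a-1}$, both taken as zero at $x=0$. For $a>-1$ and $n\ge C_0L$,*

$$\mathcal DU_a\le n^a\big(-cd^2+C\omega+o(1)\big), \tag{10}$$

$$|\kappa(x)-\kappa|+|\sigma^2(x)-\sigma^2|\le Cd+o(1). \tag{11}$$

*Proof:* Let $M=\operatorname{diag}(e_*)(\mathbf 1\lambda_*+P_*-I)$. Criticality gives $Mg_*=0$ and $vM=0$.

The matrix $\operatorname{diag}(g_*)^{-1}M\operatorname{diag}(g_*)$ is the generator of a Markov chain on the types. Fix a type with a positive arrival rate. Every other type jumps to it at a positive rate, so this chain has a single closed class. Thus $0$ is a simple eigenvalue of $M$, and all other eigenvalues have negative real part.

The space $H$ is invariant under $y\mapsto yM$ and does not contain $v$. Hence

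$$(y\mid y')=\int_0^\infty y\exp(tM)\,\big(y'\exp(tM)\big)^{\mathsf T}dt$$

is an inner product on $H$, and $2(y\mid yM)=-yy^{\mathsf T}$. We use its norm.

By (6),

$$E[x(L+1)-x(L)]=\frac{xM}{xe_*}+O(\omega)+o(1).$$

The function $U_a$ is smooth on $\{xg_*>0\}$ and homogeneous of degree $a+1$. On the nonnegative orthant its gradient is $O(n^a)$ and its Hessian is $O(n^{a-1})$. Since $xM=x^\perp M\in H$, Taylor's theorem gives

$$\mathcal DU_a=\frac{2(x^\perp\mid x^\perp M)\,(xg_*)^{a-1}}{xe_*}+n^a\big(O(\omega)+o(1)\big).$$

This proves (10).

The functions $\kappa(\cdot)$ and $\sigma^2(\cdot)$ are homogeneous of degree zero and Lipschitz on $\{x\ge0:xg_*=1\}$. Their coefficients converge along the sequence. For the coefficients $h_j(r)$, this follows from (4) and dominated convergence. This proves (11). ∎

## Appendix B: Proof of Theorem 1

**Fact 1:** *If $\rho_D\ge1$, the empty state leads to states with arbitrarily many flows.*

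Indeed, $E[Ag]\ge1$ and $\Pr(A=0)>0$, so some possible arrival vector $A^\circ$ has $A^\circ g>1$. For any given number of slots, there is a positive probability that all arrival vectors equal $A^\circ$ and all channels take their lowest possible rates. A type-$j$ flow then needs at least $g_j$ services, so the backlog grows linearly. □

Let $\delta\ne0$. By (2), (3) and (6), for $n>2L$,

$$\mathcal DG=-\delta+O(L/\sqrt n+\theta^L).$$

Choose $L$, and then $n_0$, so that the error is at most $|\delta|/2$ for $n\ge n_0$.

**Case I: $\delta>0$.** Foster's criterion applied to $\hat G$ gives stability.

**Case II: $\delta<0$.** Since $|\hat G-G|\le CL$, the process $\hat G(X(t))$ has bounded increments. Its drift is at least $|\delta|/2$ when $n\ge n_0$. For small $z>0$, $\exp(-z\hat G(X(t)))$ is therefore a supermartingale until the chain enters $\{N<n_0\}$. From a state with sufficiently many flows, the chain thus avoids that set forever with positive probability.

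By Fact 1, the empty state is transient. Every state leads to it, so every state is transient. Each finite set $\{N\le n\}$ is then visited only finitely often. ∎

## Appendix C: Proof of Theorem 2

Along a sequence converging to the given system, $D$ is eventually constant. Take $L=2D$, so that $\eta=0$ and $\omega=O(n^{-1/2})$. For $a>-1$ and $n\ge C_0L$, Lemma 6 and (11) give

$$\mathcal DG^{a+2}=(a+2)G^a\Big[-\delta G+\frac{\sigma^2}2(\beta+a)\Big]+n^a\big[O(d+n^{-1/2})+o(1)\big]. \tag{12}$$

For any $c_1>0$, a sufficiently large $K$ satisfies $Cd\le c_1+Kcd^2$ for all $d$. By (10), a multiple of $U_a$ can therefore absorb the term $O(d)$ in (12), up to an arbitrarily small constant.

**Part (i).** Here $\beta+a<0$ and $\delta\ge0$. Let $V=G^{a+2}+KU_a$ with $K$ large. By (10) and (12), there are $c',C',n_0>0$ such that

$$\mathcal DV\le-c'n^a+C'1_{\{n<n_0\}}.$$

The same constants work for the critical system and for all sufficiently late members of the sequence. Apply Foster's criterion and the comparison theorem to $\hat V$. They give stability and $E[N^a]\le C'/c'$.

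**Part (ii).** Here $\delta=0$. Choose $a'$ with $\max(-\beta,-1)<a'<a$, and let $V=G^{a'+2}-KU_{a'}$ with $K$ large. By (10) and (12), there is $n_0$ such that

$$\mathcal DV\ge0\quad\text{and}\quad\mathcal DG^{a+2}\le Cn^a\qquad(n\ge n_0). \tag{13}$$

Since $U_{a'}=O(n^{a'+1})$, we have $\hat V\to\infty$ as $n\to\infty$, and $|\hat V|\le C(1+n)^{a'+2}$.

Suppose there is a stationary distribution with $E[N^a]<\infty$. By Fact 1, its support contains a state $X$ with

$$\hat V(X)>\max_{\{N<n_0\}}\hat V. \tag{14}$$

Start from $X$, and let $\tau$ be the entrance time of $\{N<n_0\}$. It is finite almost surely. The sum of $N^a$ over an excursion from the empty state has finite mean, and such an excursion visits $X$ with positive probability. Hence

$$E_X\sum_{t<\tau}N(t)^a<\infty.$$

Sum the second inequality of (13) up to time $t\wedge\tau$. Since $\widehat{G^{a+2}}\ge((n-L)^+)^{a+2}$, we obtain

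$$\sup_tE_X[N(t\wedge\tau)^{a+2}]<\infty.$$

Because $a'<a$, the process $\hat V(X(t\wedge\tau))$ is uniformly integrable. By (13) it is a submartingale. Therefore $\hat V(X)\le E_X[\hat V(X(\tau))]$, which contradicts (14). ∎

## Appendix D: Proof of Theorem 3

All expectations are stationary, and $\delta$ is small. Take

$$L=\min\{2D,\ \lceil2\log\delta/\log\theta\rceil\}.$$

Then $\eta\le\delta^2$ and $L=O(\log(1/\delta))$.

**Step 1: Tightness.** By (4), $\kappa(x)$ is uniformly bounded, and so is $\sigma^2(x)$. Apply Lemma 6 to $G^3$ when $n\ge C_0L$, and use $|\mathcal DG^3|\le CL^2$ otherwise. Since $L^2\sqrt n\le n+L^4$ and $n\le G$, every state satisfies

$$\mathcal DG^3\le-3\delta G^2+C(G+L^4+\delta^2G^2)\le-\delta G^2+C'/\delta .$$

The comparison theorem gives

$$E[(\delta G)^2]\le C'. \tag{15}$$

**Step 2: $E[\omega]\to0$.** By (15), $\eta E[N]\to0$. It remains to show that $L^2E[(N+1)^{-1/2}]\to0$.

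*Case I: $D_*<\infty$.* Eventually $L$ and the state space are fixed, and the transition probabilities converge to those of the critical system. Let $\pi_*$ be a pointwise subsequential limit of the stationary distributions. By Fatou's lemma, $\pi_*$ is subinvariant for the critical chain. Its mass is finite, so it is invariant. Since $\beta>0$, Theorem 2(ii) forces $\pi_*=0$. Hence $N\to\infty$ in probability, which suffices.

*Case II: $D_*=\infty$.* Let $\epsilon=1-\rho$. By (1), $\delta\le\epsilon\le\delta+C\theta^D$. Define an increasing convex function $\Psi$ on $[-1,\infty)$ by

$$\Psi'(y)=\min(y+2,\,1/\epsilon)^{1/2}.$$

We always have $W(t+1)\ge W(t)+A(t)w-1$. Use stationarity and convexity, and keep the second-order Taylor remainder only on the event $\{A=0\}$. This gives

$$0\ge E[\Psi(W+Aw-1)-\Psi(W)]\ge-\epsilon E[\Psi'(W)]+\tfrac14\Pr(A=0)\,E\big[(W+2)^{-1/2}1_{\{W+2\le1/\epsilon\}}\big].$$

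Now $\epsilon\Psi'\le\sqrt\epsilon$, and $\Pr(A=0)$ is bounded away from zero. Hence $E[(W+2)^{-1/2}]\le C\sqrt\epsilon$. Since $W\le q^{\max}N$,

$$L^2E[(N+1)^{-1/2}]\le CL^2\sqrt\epsilon\le C\big(\sqrt\delta\log^2(1/\delta)+D^2\theta^{D/2}\big)\to0 .$$

**Step 3: State-space collapse.** For $n<C_0L$ we have $\omega\ge cL$, $|\mathcal DU_0|\le CL$ and $d\le C$. So (10) with $a=0$ holds in every state, after enlarging $C$. Since $E[\mathcal DU_0]=0$, Step 2 gives

$$E[d^2]\to0. \tag{16}$$

**Step 4: The limit law.** Fix $z>0$, and define $\Phi$ by $\Phi(0)=0$ and $\Phi'(y)=y\exp(-z\delta y)$. It satisfies the hypothesis of Lemma 6 with $a=0$ and an absolute constant $C_\Phi$. Lemma 6 and (11) give

$$\mathcal D\Phi(G)=\exp(-z\delta G)\Big[\kappa-\delta G+\frac{\sigma^2}2(1-z\delta G)\Big]+O(d+\omega+L\delta)+o(1).$$

This also holds for $n<C_0L$, since there the left side and the main term are both $O(L)=O(\omega)$.

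By (15), $E[\mathcal D\Phi(G)]=0$. By Steps 2 and 3, the mean of the error vanishes. The main term is a bounded continuous function of $\delta G$. So every subsequential limit $\Gamma$ of $\delta G$ satisfies

$$E\Big[\exp(-z\Gamma)\Big(\frac{\beta\sigma^2}2-\Big(1+\frac{z\sigma^2}2\Big)\Gamma\Big)\Big]=0 .$$

Its Laplace transform $\phi$ therefore solves

$$(1+z\sigma^2/2)\,\phi'(z)=-(\beta\sigma^2/2)\,\phi(z),\qquad\phi(0+)=1.$$

Thus $\phi(z)=(1+z\sigma^2/2)^{-\beta}$, and $\delta G$ converges to the stated Gamma law.

Finally, $\delta x=\delta(xg_*)v+\delta x^\perp$, and $xg_*=(1+o(1))G$. By (15), (16) and the Cauchy–Schwarz inequality, $E[\delta\|x^\perp\|]=E[\delta Nd]\to0$. Hence $\delta x\Rightarrow\Gamma v$. The means converge because (15) gives uniform integrability. ∎

## References

[1] L. Tassiulas and A. Ephremides, "Dynamic server allocation to parallel queues with randomly varying connectivity," *IEEE Trans. Inf. Theory*, 1993.

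[2] P. van de Ven, S. Borst and S. Shneer, "Instability of MaxWeight scheduling algorithms," *Proc. IEEE INFOCOM*, 2009.

[3] S. Liu, L. Ying and R. Srikant, "Throughput-optimal opportunistic scheduling in the presence of flow-level dynamics," arXiv:0907.3977.

[4] U. Ayesta, M. Erausquin, M. Jonckheere and I. M. Verloop, "Scheduling in a random environment: stability and asymptotic optimality," arXiv:1101.5794.

[5] B. Li, X. Kong and L. Wang, "Optimal load-balancing for high-density wireless networks with flow-level dynamics," arXiv:1805.00158.

[6] T. Bonald, "A score-based opportunistic scheduler for fading radio channels," *Proc. European Wireless*, 2004.

[7] J. Lamperti, "Criteria for stochastic processes II: passage-time moments," *J. Math. Anal. Appl.*, 1963.

[8] D. Denisov, D. Korshunov and V. Wachtel, "At the edge of criticality: Markov chains with asymptotically zero drift," arXiv:1612.01592.

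[9] E. G. Coffman, A. A. Puhalskii and M. I. Reiman, "Polling systems in heavy traffic: a Bessel process limit," *Math. Oper. Res.*, 1998.

[10] I. M. Verloop, U. Ayesta and R. Núñez-Queija, "Heavy-traffic analysis of a multiple-phase network with discriminatory processor sharing," *Oper. Res.*, 2011.

[11] A. Eryilmaz and R. Srikant, "Asymptotically tight steady-state queue length bounds implied by drift conditions," *Queueing Systems*, 2012.

[12] D. Hurtado-Lange and S. T. Maguluri, "Transform methods for heavy-traffic analysis," *Stochastic Systems*, 2020.

[13] S. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, 2nd ed., Cambridge University Press, 2009.
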